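# Exact efficiency bounds and optimal input perturbations in the Kiefer–Wolfowitz problem for smooth Gaussian regression functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum point of a regression function of $d$ variables is sought from sequential measurements with independent normal errors. The function is drawn from a known Gaussian law with Hölder continuous second derivatives and a gradient that is random at every point. All results hold on the event that the minimum is unique, interior and nondegenerate.

For every such law and a prescribed number of measurements, we find the exact asymptotic bound for the truncated mean optimization error. No sequential algorithm improves on it on a set of functions of positive probability, and a kernel algorithm with perturbation on the input attains it.

For Matérn laws of smoothness $p>2$ we also treat algorithms that run indefinitely. Almost surely, the logarithmic average of their normalized errors is asymptotically at least a constant given by a convex variational problem. Random perturbations of size $n^{-1/(2p)}$ attain this constant. For $d=1$, $p=5/2$ the optimal kernel of the first problem is found explicitly, and the two constants are shown to differ.

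**Key words:** stochastic approximation, asymptotic efficiency, differentiation kernel, perturbation on the input, Gaussian measure, optimal design.

## 1 Introduction

Let $\Theta\subset\mathbf R^d$ be a compact convex set with interior points. At step $n$ an experimenter chooses $X_n\in\Theta$ and observes $Y_n=M(X_n)+\xi_n$, where $M$ is an unknown regression function and the errors have variance $\sigma^2$.

In the problem of Robbins and Monro [1], where $d=1$ and $\theta$ is the root of $M$, the best accuracy under normal errors is known exactly. The adaptive schemes of Lai and Robbins [2] have the least asymptotic variance $\sigma^2/M'(\theta)^2$. This constant can even be seen on a single run:

$$\frac1{\ln N}\sum_{n\le N}(x_n-\theta)^2\to\frac{\sigma^2}{M'(\theta)^2}\quad\text{almost surely}.\tag{1}$$

From now on $\theta$ is the minimum point of $M$. Kiefer and Wolfowitz [3] estimated the gradient by differences, and Fabian [4] by differences of higher order. Polyak and Tsybakov [5] used a random perturbation $\zeta_n$ with law $\psi$, a kernel $K$, and the statistic

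$$h_n^{-1}K(\zeta_n)Y_n,\qquad X_n=x_n+h_n\zeta_n,\qquad h_n=hn^{-1/(2p)}.\tag{2}$$

For smoothness $p$ this gives mean square error $O(n^{-(p-1)/p})$, which is the minimax order [5], [6]. Granitchine and Portnov [7] studied the limit law of this algorithm and proposed choosing the kernel by minimizing the limit variance. Their proposal raises two questions. Which $K$ and $\psi$ are best? Can an algorithm of a different kind do better?

The limit variance is proportional to $h^{-2}$, so it has to be weighed against the bias. The usual way is to take the worst function in a class. The worst-case order in both $n$ and $d$ is now known [8], [9], [10]. Exact constants are known for quadratic functions [11] and for linear estimates of a derivative at a given point [12]. However, the worst function changes with $n$, and in nonparametric problems a minimax bound need not describe what is possible for a fixed function [13].

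We follow Le Cam's approach to efficiency [14] and ask for a bound that holds outside a null set of functions. The measure is Gaussian, as in Kushner's method [15] and in Bayesian optimization. Known results for this model include consistency [16] and nearly matching orders for the cumulative loss [17]. We know of no earlier exact bound for the final error in the smooth nonparametric case.

Assume that the errors are normal, the law of $M$ is known and satisfies condition (A) below, and the minimum is unique, interior and nondegenerate. We prove two results.

Theorem 1 concerns a prescribed number of measurements and needs no stationarity or regularity of the spectrum. The best possible error, in the sense of truncated means, is asymptotically that of the best differentiation kernel built with knowledge of $\theta$ and $H=\nabla^2M(\theta)$. It is attained without this knowledge.

Theorem 2 is the counterpart of (1). For a Matérn law with smoothness $p>2$ and amplitude $a$, every algorithm satisfies, almost surely,

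$$\liminf_{N\to\infty}\frac1{\ln N}\sum_{n\le N}n^{-1/p}\bigl(M(x_n)-M(\theta)\bigr)\ge a^{1/p}\sigma^{2-2/p}\,\bar J\bigl((2H)^{-1/2}\bigr),$$

with $\bar J$ defined in (13). Equality holds for a design of the form (2) with a slowly adapted perturbation law. The proof also explains this form. An algorithm that never stops must use each measurement at all later scales, and $\bar J$ accounts exactly for this reuse.

Several ingredients are classical. The linear design problem of Section 2 goes back to Elfving [18]. Its Gaussian version, and the fact that adaptive design does not help for a fixed linear functional, can be found in [19]. Designing for a preliminary estimate is Chernoff's idea [20]. The example in Section 2 is equivalent to a Kolmogorov-type inequality of the kind solved by Arestov [21].

## 2 Differentiation kernels

The following condition is assumed throughout.

**(A)** $M$ is a Gaussian random element of $C^2(\Theta)$, and $E\|M\|_{2+\alpha}^2<\infty$ for the Hölder norm of some order $2+\alpha$, $0<\alpha\le1$. For no $x\in\Theta$ is $\nabla M(x)$ almost surely constant. The errors are independent $N(0,\sigma^2)$ variables, $\sigma>0$, independent of $M$. The law of $M$ and $\sigma$ are known.

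An *algorithm* is any measurable rule that chooses measurement points and estimates in $\Theta$ from past observations and independent randomization. We write $P_\Theta$ for projection on $\Theta$ and $M^0=M-EM$. The letters $c,\gamma$ denote positive constants that may change from line to line.

### The best kernel

For a finitely supported measure $\mu\ge0$ on $\Theta$ and a $d\times d$ matrix $C$, put

$$V(\mu;x,C)=\min_{w:\Theta\to\mathbf R^d}\Bigl\{E\Bigl|C\nabla M^0(x)-\int wM^0d\mu\Bigr|^2+\sigma^2\int|w|^2d\mu\Bigr\}.\tag{3}$$

The likelihood of $M$ does not depend on how the points were chosen. Hence, for any algorithm, the posterior law of $M$ is Gaussian, with the same covariance as for fixed points. This covariance decreases when measurements are added, and

$$\operatorname{tr}\operatorname{Cov}\{C\nabla M(x)\mid\text{data}\}=V\Bigl(\sum_k\delta_{X_k};x,C\Bigr).\tag{4}$$

Here $x$ and $C$ may depend on the data.

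Minimize over finitely supported probability laws $\psi$ on $\Theta$:

$$\rho_n(x,C)=\inf_\psi V(n\psi;x,C)=\inf_{\psi,K}\Bigl\{E\Bigl|C\nabla M^0(x)-\int KM^0d\psi\Bigr|^2+\frac{\sigma^2}n\int|K|^2d\psi\Bigr\}.\tag{5}$$

The two terms are the mean square bias and the variance of the kernel $K$. After any $n$ measurements, the trace (4) is at least $\rho_n(x,C)$.

**Lemma 1.** *For $1\le m\le n$, $x,y\in\Theta$ and matrices $B,C$:*

*(a) $\rho_n\le\rho_m\le(n/m)\rho_n$ and $\rho_n(x,BC)\le\|B\|^2\rho_n(x,C)$;*

*(b) $0<\rho_n(x,I)\le cn^{-2\gamma}$;*

*(c) $|\rho_n^{1/2}(x,C)-\rho_n^{1/2}(y,C)|\le c\|C\|n^{-\gamma}|x-y|$.*

*Proof.* Part (a) follows from (5). For a given vector measure $k=K\psi$, the least value of $\int|K|^2d\psi$ is the squared total variation $\|k\|^2$. Therefore $\rho_n^{1/2}$ is the value at $f\mapsto C\nabla f(x)$ of a seminorm on vector-valued linear functionals. If $\rho_n(x,I)=0$, then both $\|k\|$ and the bias can be made arbitrarily small. This gives $\nabla M^0(x)=0$, contrary to (A).

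Fix a finite set in $\Theta$ on which quadratic interpolation is uniquely solvable, and contract it towards $x$ with ratio $h\le1$. Differentiating the interpolant reproduces the first and second derivatives of $f$ at $x$ with error $O(h^\alpha\|f\|_{2+\alpha})$, by measures of variation $O(h^{-2})$. With $h=n^{-1/8}$, all these derivatives have seminorm $O(n^{-\gamma})$, uniformly in $x$. This proves (b). Integrating the second derivatives along $[x,y]$ proves (c). ∎

A kernel is used as follows. Suppose some data have been collected, with posterior mean $\tilde M$, and let $v$ be the largest posterior variance of $M(y)$, $y\in\Theta$. Make $n$ further measurements at independent points with law $\psi$, and form

$$Z=C\nabla\tilde M(x)+\frac1n\sum_{k=1}^nK(X_k)\bigl(Y_k-\tilde M(X_k)\bigr).\tag{6}$$

Given $M$ and the old data, the summands are independent with mean $\int K(M-\tilde M)d\psi$. The posterior covariance does not exceed the prior one, so

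$$E\{|Z-C\nabla M(x)|^2\mid\text{old data}\}\le(1+v/\sigma^2)\times\{\text{the expression in braces in (5)}\}.\tag{7}$$

Apply this with no old data. Since the posterior mean is at least as accurate as $Z$, for every $x$ there exist $n$ points with

$$V\Bigl(\sum_{k\le n}\delta_{X_k};x,I\Bigr)\le c\rho_n(x,I).\tag{8}$$

By continuity, such points and nearly optimal pairs $(\psi,K)$ can be taken from countable families. They can therefore be chosen measurably.

### Finite smoothness

We say that $M$ has a *Matérn law of smoothness $p>2$* if its covariance is

$$\frac a{(2\pi)^d}\int e^{i\langle\omega,x-y\rangle}(b^2+|\omega|^2)^{-s}d\omega,\qquad s=p+\frac d2,\quad a,b>0.\tag{9}$$

The mean may be any function in $C^3(\Theta)$. The paths of $M^0$ are Hölder of every order below $p$, and (A) holds. Put

$$h_n=\Bigl(\frac{\sigma^2}{an}\Bigr)^{1/(2p)},\qquad r_n=a^{1/p}\Bigl(\frac{\sigma^2}n\Bigr)^{1-1/p}.$$

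For $F\in\mathcal D=C_c^\infty(\mathbf R^d,\mathbf R^d)$ write

$$[F]_\beta^2=(2\pi)^{-d}\int(\beta^2+|\omega|^2)^s|\hat F|^2d\omega,\qquad[F]=[F]_0,\qquad\langle C,F'(0)\rangle=\sum_{i,j}C_{ij}\partial_jF_i(0).$$

The reproducing kernel space of (9) has squared norm $a^{-1}[f]_b^2$. By Hilbert space duality, (3) is the supremum over $f\in\mathcal D$ of

$$2\langle C,f'(x)\rangle-a^{-1}[f]_b^2-\sigma^{-2}\int|f|^2d\mu.$$

Substitute $f(y)=r_nh_nF((y-x)/h_n)$, and let $\mu'$ be the image of $\mu/n$ under $y\mapsto(y-x)/h_n$. Then

$$\frac{V(\mu;x,C)}{r_n}=\sup_{F\in\mathcal D}\Bigl\{2\langle C,F'(0)\rangle-[F]_{bh_n}^2-\int|F|^2d\mu'\Bigr\}\le\Phi(\mu',C),\tag{10}$$

where

$$\Phi(\mu,C)=\sup_{F\in\mathcal D}\Bigl\{2\langle C,F'(0)\rangle-[F]^2-\int|F|^2d\mu\Bigr\}=\sup_{F\ne0}\frac{\langle C,F'(0)\rangle^2}{[F]^2+\int|F|^2d\mu}.\tag{11}$$

The function $\Phi$ is convex and decreasing in $\mu$, and $\Phi(\mu,BC)\le\|B\|^2\Phi(\mu,C)$.

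For a probability law $\psi$ on $\mathbf R^d$, let $\bar\psi$ be the law of $u^{-1/(2p)}\zeta$, where $\zeta\sim\psi$ and $u$ is independent and uniform on $(0,1)$. This is the design accumulated by the scheme (2), seen at the current scale. Our two constants are

$$J(C)=\min_\psi\Phi(\psi,C)=\sup_{F\in\mathcal D}\Bigl\{2\langle C,F'(0)\rangle-[F]^2-\max_z|F(z)|^2\Bigr\},\tag{12}$$

$$\bar J(C)=\min_\psi\Phi(\bar\psi,C)=\sup_{F\in\mathcal D}\Bigl\{2\langle C,F'(0)\rangle-[F]^2-\max_z\int_0^1|F(u^{-1/(2p)}z)|^2du\Bigr\}.\tag{13}$$

The equalities and the existence of the minima follow from Fan's minimax theorem [22]. Indeed, with $\mu=\psi$ or $\mu=\bar\psi$, the braces in (11) are concave in $F$. They are affine and continuous in $\psi$ on the vaguely compact convex set of subprobability measures. Adding any missing mass cannot increase $\Phi$.

We need two Sobolev inequalities. Let $B_R$ be the ball of radius $R$ and $U_R$ the uniform law on it. Fix a smooth $\chi$ with $\mathbf 1_{B_1}\le\chi\le\mathbf 1_{B_2}$. Then, for every $\varepsilon>0$,

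$$\|F\|_{C^1(B_3)}^2\le c\|F\|_{H^s(B_3)}^2\le c\Bigl([F]^2+\int|F|^2dU_1\Bigr),\tag{14}$$

$$[\chi F]^2\le(1+\varepsilon)[F]^2+c_\varepsilon\int|F|^2dU_1.\tag{15}$$

Inequality (14) combines the Sobolev embedding with the Poincaré inequality modulo polynomials. For (15), let $k=\lfloor s\rfloor$. If $s=k$, then $[F]^2=\int|\nabla^kF|^2$. Otherwise $[F]^2$ is a constant multiple of

$$\iint|\nabla^kF(x)-\nabla^kF(y)|^2|x-y|^{-d-2(s-k)}dx\,dy.$$

In both cases Leibniz's rule gives $[\chi F]\le[F]+c\|F\|_{H^{\lceil s\rceil-1}(B_3)}$. Interpolating the last norm between $H^s(B_3)$ and $L^2(B_1)$ by Ehrling's lemma, in the form described next, gives (15). To handle the different domains, choose $\chi$ as above and first obtain (15) with $U_3$ in place of $U_1$ by ordinary interpolation on $B_3$. **It is this version, with $U_3$ on the right, that we denote by (15) and use below.**

Let $\psi_0$ be the law with density proportional to $(1+|z|)^{-d-1}$, and let $\kappa=2p/(2p+d)$. The density is radially decreasing, so $\bar\psi_0\ge\kappa\psi_0$. Together with (14), this shows that $0<J(C)\le\bar J(C)<\infty$ for $C\ne0$.

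Let $\mathcal T$ be the class of $C^1$ functions with $|\varphi(z)|+|\nabla\varphi(z)|\le e^{-|z|}$, and put $\|\mu\|_*=\sup_{\varphi\in\mathcal T}|\int\varphi\,d\mu|$. The next lemma says that a small admixture of $\psi_0$ makes a design stable in this norm.

**Lemma 2.** *There is a nondecreasing function $\delta(\varepsilon)>0$, $0<\varepsilon\le1/2$, with the following property. If finite measures satisfy $\lambda\ge(1-\varepsilon)\nu+\varepsilon\kappa\psi_0$ and $\|\mu-\lambda\|_*\le\delta(\varepsilon)$, then $\Phi(\mu,C)\le(1-\varepsilon)^{-1}\Phi(\nu,C)$ for all $C$.*

*Proof.* For $R\ge1$ put $F_R=\chi(\cdot/R)F$ and $T=\int|F|^2dU_{3R}$. Rescaling (15) gives

$$(1-\varepsilon)[F_R]^2\le(1-\varepsilon/2)[F]^2+c_\varepsilon R^{-2p}T.$$

We have $\varepsilon\kappa\psi_0\ge\beta U_{3R}$ with $\beta=c\varepsilon/R\le\varepsilon$. Choose $R$ so that $c_\varepsilon R^{-2p}\le\beta/2$.

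The function $\varphi=|F_{3R}|^2$ lies between $|F_R|^2$ and $|F|^2$ and equals $|F|^2$ on $B_{3R}$. By (14), rescaled by $3R$, it belongs to $c_R([F]^2+T)\mathcal T$. With $\delta=\beta/(2c_R)$ we get

$$\int|F|^2d\mu\ge\int\varphi\,d\mu\ge(1-\varepsilon)\int|F_R|^2d\nu+\beta T-\frac\beta2([F]^2+T).$$

The two displays give

$$[F]^2+\int|F|^2d\mu\ge(1-\varepsilon)\Bigl([F_R]^2+\int|F_R|^2d\nu\Bigr).$$

Since $F_R'(0)=F'(0)$, the claim follows from (11). All choices can be made monotone in $\varepsilon$. ∎

**Lemma 3.** *For a Matérn law and an interior point $x$, $\rho_n(x,C)/r_n\to J(C)$.*

*Proof.* Inserting a fixed $F$ in (10) and using (12) gives the lower bound. For the upper bound, let $\psi$ attain $J(C)$. Take a finitely supported law $\mu'$ within $\delta(\varepsilon)$ of $(1-\varepsilon)\psi+\varepsilon\psi_0$. For large $n$ the set $x+h_n\operatorname{supp}\mu'$ lies in $\Theta$. Then (10) and Lemma 2 give $\rho_n/r_n\le J(C)/(1-\varepsilon)$. ∎

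### An explicit kernel

Let $d=1$ and $p=5/2$, so that $[F]^2=\int(F''')^2$. Put

$$q=\tfrac12\Bigl(1+\sqrt3-\sqrt{2\sqrt3}\Bigr)\approx0.43542,$$

which is a root of $q^4-2q^3-2q+1$. Define a quintic $P$ by $P(0)=-P(1)$ and

$$P'(y)=y(1-y)\bigl[(1-y)(2-y)+2q^2+q^4y(1+y)\bigr].$$

It increases on $[0,1]$, and $P^{(i)}(1)=-q^iP^{(i)}(0)$ for $i=0,\dots,4$. Only the case $i=3$ uses the value of $q$:

$$P'''(1)+q^3P'''(0)=2(1+q)(1+q+q^2)(q^4-2q^3-2q+1).$$

The polynomial $P(-z)$ has a negative constant term, no linear term, and positive remaining coefficients. Hence $20P(-z)=z^2P''(-z)$ has one positive root $z_1\approx0.26535$. Put $z_{j+1}=z_j+q^{1-j}$ and $\tau=P''(-z_1)/(20z_1^3)$. Define an odd function $g$ by

$$g(x)=-P(x-z_1)+\tau(z_1-x)^5\ \text{ on }[0,z_1],\qquad g(x)=(-1)^jP\bigl(q^{j-1}(x-z_j)\bigr)\ \text{ on }[z_j,z_{j+1}].$$

Then $g(0)=g''(0)=0$, $g\in C^3(\mathbf R)$, and $g\in C^4$ away from $0$. On $[0,z_1]$ the function is concave, because $P''(-z)/z^3$ decreases. Thus $|g|$ attains its maximum $P(1)$ exactly at the points $\pm z_j$.

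At $z_j$ the fifth derivative jumps by $w_j\operatorname{sign}g(z_j)$, where

$$w_1=120\tau,\qquad w_j=24(1+q^4)(1+q^5)q^{5(j-2)}\quad(j\ge2).$$

Put $w=\sum_jw_j$, $h=(2w/P(1))^{1/5}$ and $f(x)=h^4g(x/h)/(2g^{(4)}(0+))$. Let $\psi$ give mass $w_j/(2w)$ to each of $\pm hz_j$. Integration by parts shows that

$$F'(0)=\int f'''F'''dx+\int fF\,d\psi,\qquad F\in\mathcal D.\tag{16}$$

Since $f^{(i)}(x)=O(|x|^{-i})$, cutting off and mollifying approximates $f$ in $[\,\cdot\,]$ and locally in $C^1$, without increasing $\max|f|$. So $F=f$ may be used in (11), (12) and (16).

Now (16) gives $\Phi(\psi,1)=f'(0)$. As $|f|$ is maximal on the support of $\psi$, (12) gives $J(1)\ge f'(0)$. Therefore $\psi$ is optimal, and

$$J(1)=f'(0)\approx0.3967.$$

The optimal perturbation takes infinitely many values, approximately $\pm2.21,\pm10.5,\pm29.6,\dots$. These pairs have probabilities $0.9872,\ 0.0126,\ 0.0002,\dots$. The kernel is $f$, which on these points has constant modulus and alternating sign.

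For comparison, at scale $h$ the same criterion is $h^3/40+h^{-2}$ for the central difference and $11h^3/1008+3h^{-2}$ for the Legendre kernel $3u$ of [7]. The minima are about $0.448$ and $0.622$.

Finally, $\bar J(1)>J(1)$ in this example. Otherwise, inserting $f$ in (11) would show that an optimal $\bar\psi$ is concentrated on $\{\pm hz_j\}$. But a law of the form $\bar\psi$ has no atom outside the origin.

## 3 Convergence and asymptotic normality

We return to an arbitrary law satisfying (A). Let $G$ be the event that $M$ has a unique minimum point $\theta$, that $\theta$ is interior, and that $H=\nabla^2M(\theta)$ is positive definite. On $G$ put

$$\ell(x)=M(x)-M(\theta),\qquad A=(H/2)^{1/2},\qquad C_\theta=(2H)^{-1/2},\qquad\rho_n(M)=\rho_n(\theta,C_\theta).$$

Then $\ell(x)\sim|A(x-\theta)|^2$ as $x\to\theta$, and $\ell(x)\ge c|x-\theta|^2$ on $\Theta$. In almost sure statements the constants $c$ may depend on the realization.

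For a Matérn law $P(G)>0$, since $G$ is a nonempty open set and the law has full support. Moreover, $G$ then differs by a null set from the event that the minimum is attained in the interior. Indeed, for a fixed $f\in C^2$ and almost every vector $v$, the function $f+\langle v,\cdot\rangle$ has a unique minimum point and, by Sard's theorem, no degenerate interior critical points. Adding a linear function preserves null sets by the Cameron–Martin theorem.

We first describe a *pilot procedure*. Start from any $t^{(0)}\in\Theta$. At stage $j\ge1$, measure at $2^j$ independent uniform points and at $2^j$ points satisfying (8) for $x=t^{(j-1)}$. Let $M_j$ be the posterior mean given the pilot data and $t^{(j)}$ its lexicographically first minimum point. Put $S^{(j)}=\nabla^2M_j(t^{(j)})$, replaced by $I$ if it is not positive definite.

Fix integers $m_n\sim n/\ln n$ with $m_0=0$ and $m_n-m_{n-1}\in\{0,1\}$. Let $\mathcal P_n$ be generated by the first $m_n$ pilot measurements. Let $t_n,S_n$ come from the last stage they complete, or equal $t^{(0)},I$ if there is none. Put

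$$A_n=(S_n/2)^{1/2},\quad C_n=(2S_n)^{-1/2},\quad\hat\rho_n=\rho_n(t_n,C_n),\quad\theta_n=t_n-S_n^{-1}\nabla M(t_n).$$

The point $\theta_n$ is not observable. It is useful because $A_n\theta_n=A_nt_n-C_n\nabla M(t_n)$ has an exactly normal posterior law.

**Lemma 4.** *The function $M$ is determined almost surely by the whole pilot sequence. The largest posterior variance $v_n$ of $M(y)$ given $\mathcal P_n$ satisfies $Ev_n\to0$. Almost surely on $G$,*

$$|t_n-\theta|=O\bigl(\rho_n(M)^{1/2}\ln^2n\bigr),\qquad\|S_n-H\|=O(n^{-\gamma}),\tag{17}$$

$$|\theta_n-\theta|=O\bigl(n^{-\gamma}\rho_n(M)^{1/2}\bigr),\qquad\hat\rho_n/\rho_n(M)\to1.\tag{18}$$

*Proof.* Put $R_j=M-M_j$ and $\Delta_j=\|R_j\|_{C^2}$. Local averages of the uniform measurements over balls of radius $h$ have mean square error $O(h^2+2^{-j}h^{-d})$. The posterior mean is at least as accurate, so $E\|R_j\|_{L^2}^2\le c2^{-2j/(d+2)}$. Also $E\|R_j\|_{2+\alpha}^2\le4E\|M\|_{2+\alpha}^2$.

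The interpolation inequality $\|f\|_{C^2}\le c\|f\|_{L^2}^\beta\|f\|_{2+\alpha}^{1-\beta}$, with $\beta=\alpha/(2+\alpha+d/2)$, shows that $E\Delta_j^2$ decreases geometrically. This proves the first two assertions and gives $\Delta_j=O(2^{-\gamma j})$ almost surely.

Put $e_j=|t^{(j)}-\theta|$ and $\tau_j=\rho_{2^j}^{1/2}(\theta,I)$. From $M_j(t^{(j)})\le M_j(\theta)$ we get

$$ce_j^2\le R_j(t^{(j)})-R_j(\theta)\le|\nabla R_j(\theta)|e_j+\Delta_je_j^2.$$

Hence, for large $j$,

$$e_j\le c|\nabla R_j(t^{(j-1)})|+c\Delta_je_{j-1}.$$

By (8), Chebyshev's inequality and the Borel–Cantelli lemma, eventually

$$|\nabla R_j(t^{(j-1)})|\le j\rho_{2^j}^{1/2}(t^{(j-1)},I)\le j\tau_j+cj2^{-\gamma j}e_{j-1}.$$

The last step is Lemma 1(c). Thus $e_j\le cj\tau_j+e_{j-1}/4$ for large $j$. Since $\tau_{j-1}\le2\tau_j$, it follows that $e_j=O(j\tau_j)$.

The last complete stage has $2^j\asymp n/\ln n$, so Lemma 1(a) gives the first relation in (17). The second follows from $\|S^{(j)}-H\|\le\Delta_j+ce_j^\alpha$ and Lemma 1(b). Taylor's formula then gives $|\theta_n-\theta|=O(n^{-\gamma}|t_n-\theta|)$. The last relation follows from (17) and Lemma 1(a), (c). ∎

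One consequence is that, almost surely on $G$ and for every $L$,

$$\sup_{x\in\Theta}\Bigl|\min\Bigl(L,\frac{\ell(x)}{\rho_n(M)}\Bigr)-\min\Bigl(L,\frac{|A_n(x-\theta_n)|^2}{\hat\rho_n}\Bigr)\Bigr|\to0.\tag{19}$$

Indeed, both terms equal $L$ outside a ball of radius $c\rho_n(M)^{1/2}$ about $\theta$, and inside this ball Taylor's formula and (18) apply.

The *kernel algorithm* with $n$ measurements is as follows. Spend $m_n$ measurements on the pilot. Choose $(\psi,K)$ attaining $\rho_{n-m_n}(t_n,C_n)$ within a factor $1+1/n$. Form the statistic (6) from the remaining measurements, with $x=t_n$ and $C=C_n$, and return

$$\hat\theta_n=P_\Theta\{t_n-A_n^{-1}Z\}.\tag{20}$$

**Theorem 1.** *Let (A) hold, let $B\subset G$ be any event determined by $M$, and let $L\ge1$.*

*1) For any sequence of algorithms, the $n$th of which makes $n$ measurements and returns $\hat\theta_n$,*

$$\liminf_{n\to\infty}E\Bigl\{\mathbf 1_B\min\Bigl(L,\frac{\ell(\hat\theta_n)}{\rho_n(M)}\Bigr)\Bigr\}\ge\Bigl(1-\frac1L\Bigr)P(B).\tag{21}$$

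*In particular, $\limsup_nE\{\ell(\hat\theta_n)\mid M\}/\rho_n(M)\ge1$ almost surely on $G$.*

*2) The kernel algorithm (20) satisfies*

$$\limsup_{n\to\infty}E\Bigl\{\mathbf 1_B\min\Bigl(L,\frac{\ell(\hat\theta_n)}{\rho_n(M)}\Bigr)\Bigr\}\le P(B).\tag{22}$$

*On $G$ it also satisfies $\rho_n(M)^{-1/2}A(\hat\theta_n-\theta)=W_n+o_P(1)$. Given the observations, $W_n$ is normal with mean zero and a covariance matrix whose trace tends to $1$ in probability.*

*3) For a Matérn law of smoothness $p>2$, on $G$,*

$$\rho_n(M)\sim J(C_\theta)\,a^{1/p}(\sigma^2/n)^{1-1/p}.$$

*Proof.* By Lemma 4 and martingale convergence, $P(B\mid\mathcal P_n)\to\mathbf 1_B$ in $L^1$. So in expectations of bounded variables, $\mathbf 1_B$ may be replaced by $P(B\mid\mathcal P_n)$.

1) In addition to the given algorithm, run a separate pilot on the same $M$. Let $\mathcal F$ be generated by the randomization and all $n+m_n$ measurements. Given $\mathcal F$, the vector $W=\hat\rho_n^{-1/2}A_n(\hat\theta_n-\theta_n)$ is normal. By (4) and Lemma 1(a),

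$$E\{|W|^2\mid\mathcal F\}\ge\frac{\rho_{n+m_n}(t_n,C_n)}{\hat\rho_n}\ge\frac n{n+m_n}.$$

Every normal vector satisfies $E|W|^4\le3(E|W|^2)^2$, and $\min(L,y)\ge y-y^2/(4L)$. Shrink $W$ so that its conditional second moment equals $n/(n+m_n)$. Then

$$E\{\min(L,|W|^2)\mid\mathcal F\}\ge\frac n{n+m_n}-\frac1L.$$

Multiplying by $P(B\mid\mathcal P_n)$ and using (19) proves (21). For the last assertion, let $B$ be the part of $G$ where the upper limit is at most $1-\varepsilon$. Fatou's lemma and (21) with $L>1/\varepsilon$ force $P(B)=0$.

2) Let $\mathcal F$ be generated by the $n$ measurements. Put

$$\bar Z=E\{C_n\nabla M(t_n)\mid\mathcal F\},\qquad W_n=\hat\rho_n^{-1/2}\bigl(C_n\nabla M(t_n)-\bar Z\bigr).$$

Given $\mathcal F$, the vector $W_n$ is centred normal, and $Q_n=E\{|W_n|^2\mid\mathcal F\}\ge1$ by (4). By orthogonality and (7),

$$E\Bigl\{\frac{|Z-\bar Z|^2}{\hat\rho_n}+Q_n\Bigr\}\le\Bigl(1+\frac{Ev_n}{\sigma^2}\Bigr)\Bigl(1+\frac1n\Bigr)\frac n{n-m_n}\to1.$$

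Hence $Q_n\to1$ and $|Z-\bar Z|^2/\hat\rho_n\to0$ in $L^1$. Now

$$A_n(t_n-A_n^{-1}Z-\theta_n)=C_n\nabla M(t_n)-Z.$$

So on $G$ the projection in (20) is inactive with probability tending to one, and Lemma 4 gives the normal representation. Finally, (19) and $E\{\min(L,|W_n|^2)\mid\mathcal F\}\le Q_n$ give (22).

3) This is Lemma 3. ∎

## 4 Adaptive algorithm without a prescribed number of measurements

Let $M$ have a Matérn law. We now consider algorithms that make one infinite sequence of measurements and report an estimate $x_n$ after each of them.

Our algorithm gives the times $n$ with $m_n>m_{n-1}$ to the pilot. For $i\ge0$ let $C^{(i)}$ be a nonsingular rational matrix within $2^{-i}$ of $C_{2^i}$, and let $\psi^{(i)}$ attain $\bar J(C^{(i)})$. The rounding serves only to ensure measurability.

Take numbers $\varepsilon_j\downarrow0$ with $\varepsilon_0\le1/2$ and $\varepsilon_{j-1}-\varepsilon_j\le1/j$. For $2^j\le n<2^{j+1}$ put

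$$\psi_n=\frac{1-\varepsilon_j}{j+1}\sum_{i=0}^j\psi^{(i)}+\varepsilon_j\psi_0.\tag{23}$$

At each time not given to the pilot, draw $\zeta_n$ from $\psi_n$ and measure at

$$X_n=P_\Theta\{t_n+h_n\zeta_n\}.\tag{24}$$

With $\tilde M_n$ the posterior mean after $n$ measurements, report

$$x_n=P_\Theta\{t_n-S_n^{-1}\nabla\tilde M_n(t_n)\}.\tag{25}$$

**Theorem 2.** *Let (A) hold, and let $M$ have a Matérn law of smoothness $p>2$.*

*1) For every algorithm, almost surely on $G$,*

$$\liminf_{N\to\infty}\frac1{\ln N}\sum_{n\le N}n^{-1/p}\bigl(M(x_n)-M(\theta)\bigr)\ge a^{1/p}\sigma^{2-2/p}\,\bar J(C_\theta).\tag{26}$$

*2) If the nonrandom sequence $\varepsilon_j$ decreases slowly enough, then for the algorithm (23)–(25), almost surely on $G$, the limit in (26) exists and equals the right side.*

Call $(\ln N)^{-1}\sum_{n\le N}b_n/n$ the *logarithmic average* of a sequence $b_n$. The theorem concerns the logarithmic average of $\ell(x_n)/r_n$. We first show that actual errors can be replaced by posterior ones.

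**Lemma 5.** *Let $\mathcal F_n\supset\mathcal P_n$ be the increasing σ-algebras of a sequential experiment, and let $y_n\in\mathbf R^d$ be $\mathcal F_n$-measurable. For $L\ge1$ put*

$$Q_n=\frac{E\{|A_n(y_n-\theta_n)|^2\mid\mathcal F_n\}}{r_n},\qquad W_n=\min\Bigl(1,\frac L{Q_n}\Bigr)^{1/2}\frac{A_n(y_n-\theta_n)}{\sqrt{r_n}}.$$

*Almost surely on $G$, $|W_n|^2=O(\ln n)$, and the logarithmic average of $|W_n|^2-\min(L,Q_n)$ tends to zero.*

*Proof.* Given any $\mathcal F_k$ with $k\ge n$, the vector $W_n$ is normal. Also $E\{|W_n|^2\mid\mathcal F_n\}=\min(L,Q_n)$. Every normal vector satisfies

$$P\{|W|^2>c\ln n\,E|W|^2\}\le n^{-2},\qquad n\ge2,\tag{27}$$

with an absolute constant $c$. This gives the first assertion.

For $n\ge3$ put $n'=\lceil n\ln^{20}n\rceil$. Let $W_n'$ be $W_n$ with $y_n-t_{n'}$ in place of $y_n-\theta_n$ and the same $Q_n$. It is $\mathcal F_{n'}$-measurable. Since $r_{n'}/r_n\le\ln^{-10}n$, Lemmas 3 and 4 give $|W_n-W_n'|=O(\ln^{-3}n)$ on $G$.

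Thus, on $G$, only finitely many of the events $E_n=\{|W_n-W_n'|>\ln^{-2}n\}$ occur. These events belong to $\mathcal F_\infty$ up to null sets. Lévy's zero–one law, applied to their tail unions, gives $P(E_n\mid\mathcal F_{n'})\to0$ on $G$. A normal law with half its mass in a ball of radius $r$ has variances $O(r^2)$. Therefore

$$\operatorname{tr}\operatorname{Cov}\{W_n\mid\mathcal F_{n'}\}=O(\ln^{-4}n).$$

By (27), $|W_n-E\{W_n\mid\mathcal F_{n'}\}|=O(\ln^{-3/2}n)$. Hence $|W_n|^2-E\{|W_n|^2\mid\mathcal F_{n'}\}\to0$ on $G$.

It remains to average

$$D_n=E\{|W_n|^2\mid\mathcal F_{n'}\}-E\{|W_n|^2\mid\mathcal F_n\}.$$

We have $ED_n^2\le3L^2$, and $ED_nD_k=0$ for $k\ge n'$. Therefore

$$E\Bigl(\sum_{3\le n\le N}\frac{D_n}n\Bigr)^2\le c\ln N\ln\ln N.$$

Along $N_i=\lceil e^{i^2}\rceil$ the second moments of the logarithmic averages are summable, so these averages tend to zero almost surely. The gaps are controlled by $i^{-2}\sum_{N_i<n\le N_{i+1}}|D_n|/n$, whose second moment is $O(i^{-2})$. ∎

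*Proof of Theorem 2.* We work on $G$, outside a null set, with Lemma 5 in force for all integers $L$. Since $\sqrt{r_n}/h_n\asymp n^{-(p-2)/(2p)}$, Lemmas 3 and 4 give

$$|t_n-\theta|/h_n=O(n^{-\gamma}).\tag{28}$$

1) Run a separate pilot alongside the given algorithm. Let $\mathcal F_n$ be generated by $\mathcal P_n$, the algorithm's randomization and its first $n$ measurements. Take $y_n=x_n$ in Lemma 5.

Fix $F\in\mathcal D$. The inequalities below hold path by path, so $F$ may depend on $M$. By (4) and (10),

$$Q_n\ge2\langle C_\theta,F'(0)\rangle-[F]^2-\frac1n\sum_{k\le n}\Bigl|F\Bigl(\frac{X_k-\theta}{h_n}\Bigr)\Bigr|^2-o(1).\tag{29}$$

Here we used $C_n\to C_\theta$, (28), and the fact that the pilot points have total weight $m_n/n\to0$. For large $L$ the same bound holds for $\min(L,Q_n)$.

Put $z_k=(X_k-\theta)/h_k$. The function $|F|^2$ has uniformly bounded variation along rays. So the contribution of the $k$th measurement to all later times is

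$$\sum_{n\ge k}\frac1{n^2}\bigl|F\bigl((n/k)^{1/(2p)}z_k\bigr)\bigr|^2=\frac1k\int_0^1\bigl|F(u^{-1/(2p)}z_k)\bigr|^2du+O(k^{-2}),$$

uniformly in $z_k$. Divide (29) by $n$, sum over $n\le N$, and change the order of summation. The lower limit of the logarithmic average of $\min(L,Q_n)$ is then at least the expression in braces in (13). By Lemma 5 the same is true of $|W_n|^2$.

Finally,

$$\ell(x_n)/r_n\ge(1-o(1))|W_n|^2-o(1).$$

If $|x_n-\theta|\le1/\ln n$, this follows from Taylor's formula and (18). Otherwise $\ell(x_n)/r_n\ge c/(r_n\ln^2n)$, whereas $|W_n|^2=O(\ln n)$. Taking the supremum over $F$ proves (26).

2) Let $\mu_n$ give mass $1/n$ to $(X_k-t_n)/h_n$ for each time $k\le n$ not given to the pilot. We claim that eventually

$$\|\mu_n-\bar\psi_n\|_*\le\delta_n,\tag{30}$$

where $\delta_n\to0$ is nonrandom and does not depend on the choice of $\varepsilon_j$.

Take $\varphi\in\mathcal T$. Omitting the pilot times and the times $k<n/\ln n$ costs $O(1/\ln n)$. For the other $k$, (28) gives $|t_k-t_n|/h_n=O(n^{-\gamma})$. If the projection in (24) is active, then both the projected and the unprojected point are at distance at least $c$ from $t_n$, and the corresponding values of $\varphi$ are exponentially small. So

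$$\varphi\bigl((X_k-t_n)/h_n\bigr)=\varphi\bigl((k/n)^{-1/(2p)}\zeta_k\bigr)+O(n^{-\gamma}),$$

uniformly in $\varphi$ and $k$.

The class $\mathcal T$ is totally bounded in the uniform norm. Choose $\eta_n\to0$ so that it has an $\eta_n$-net of at most $n$ functions. By Azuma's inequality and the Borel–Cantelli lemma, we may replace the terms by their conditional means

$$\int\varphi\bigl((k/n)^{-1/(2p)}z\bigr)d\psi_k(z).$$

The resulting error in the average is eventually at most $2\eta_n+n^{-1/4}$, uniformly in $\varphi$.

By (23), the laws $\psi_k$ and $\psi_n$ differ in total variation by $O(\ln\ln n/\ln n)$. The function $u\mapsto\varphi(u^{-1/(2p)}z)$ has variation at most $1$. So the remaining Riemann sum is within $1/n$ of $\int\varphi\,d\bar\psi_n$. This proves (30).

Choose $\varepsilon_j$ so that $\delta(\varepsilon_j)\ge\sup_{n\ge2^j}\delta_n$ for large $j$. Lemma 2 and convexity give, for $2^j\le n<2^{j+1}$ and large $j$,

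$$\Phi(\mu_n,C_\theta)\le\frac1{(1-\varepsilon_j)(j+1)}\sum_{i=0}^j\Phi(\bar\psi^{(i)},C_\theta).$$

Each term satisfies

$$\Phi(\bar\psi^{(i)},C_\theta)\le\|C_\theta(C^{(i)})^{-1}\|^2\,\|C^{(i)}C_\theta^{-1}\|^2\,\bar J(C_\theta),$$

and $C^{(i)}\to C_\theta$. Since also $C_n\to C_\theta$, we obtain $\limsup_n\Phi(\mu_n,C_n)\le\bar J(C_\theta)$.

Apply Lemma 5 to $y_n=E\{\theta_n\mid\mathcal F_n\}$, which is the point in braces in (25). The pilot measurements can only reduce the posterior variance, so (4) and (10) give $Q_n\le\Phi(\mu_n,C_n)$. Take $L>\bar J(C_\theta)+1$. Then the truncation in $W_n$ is eventually inactive.

As $|W_n|^2=O(\ln n)$, we have $y_n\to\theta$, so eventually $x_n=y_n$. Taylor's formula and (18) give

$$\ell(x_n)/r_n\le(1+o(1))|W_n|^2+o(1).$$

By Lemma 5, the upper limit of the logarithmic average is at most $\bar J(C_\theta)$. Part 1 gives equality. ∎

Note that Theorem 2 remains true for any law absolutely continuous with respect to the Matérn law, for example the law conditioned on strong convexity. Its design has the form used in [5] and [7], but the estimate (25) reweights all past measurements. We do not claim that the one-step recursion of those papers attains (26).

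The example of Section 2 shows that not knowing the number of measurements can have a strictly positive cost. Non-normal errors, an unknown law of $M$, boundary minima and smoothness $p\le2$ are not covered by the two theorems.
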